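\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The spectrum of complex matrix Brownian motion\\ is a random subset of the Ginibre process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ matrices whose elements perform independent complex Brownian motions, starting from an arbitrary, possibly non-normal, matrix. We prove that for every $N$, at any fixed time, the spectrum can be coupled to the infinite Ginibre point process of the same noise variance so that each eigenvalue is a point of that process. The proof rests on a strong form of the exclusion principle: a many-body state that is built from holomorphic orbitals and vanishes at coinciding positions is, whatever its symmetry, stochastically dominated by the filled state. We deduce a non-Hermitian counterpart of interlacing. If the initial matrix has rank $r$ and any norm, the spectrum can be coupled to that of a centered Ginibre matrix so that on average only $O(r)$ eigenvalues differ in any fixed disc inside the spectral edge, and $O(\sqrt{rN})$ differ altogether. We also show that Ginibre processes of different densities can be nested. The containment extends to Gaussian weights multiplied by the squared modulus of an entire function and, with a Ginibre process confined to a strip, to the logarithms of the eigenvalues of Brownian motion on $GL(N,\bbC)$.
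\end{abstract}

\maketitle

The random matrices introduced by Ginibre \cite{GIN} and their relatives serve as models of neural networks \cite{NEURAL}, of open resonators \cite{LASER} and of the effect of noise on numerical eigenvalue problems \cite{BKMS}. Often the noise is added to a fixed matrix that is far from normal. The response of the eigenvalues is then governed by the overlaps of left and right eigenvectors \cite{CM}, and the elementary comparison tools of the Hermitian theory are missing. In particular there is no interlacing: a perturbation of rank one can move all eigenvalues of a generic matrix to arbitrary positions.

The same difficulty affects Dyson's Brownian motion \cite{DYSON}. For non-Hermitian matrices the eigenvalues do not form an autonomous diffusion \cite{GW,BD}. Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{BGNTW} found that a closed heat equation for a regularized characteristic polynomial is recovered once a hidden complex variable is added. They expected such hidden dynamics to extend to multi-point functions and to other ensembles, and suggested that it could connect quantum Hall droplets with matrices that are not normal. Much has since been learned about large matrices. This includes local correlations under assumptions on the mean \cite{LZ,MO}, space-time fluctuations of linear statistics \cite{BCH} and parametric correlations \cite{FL}. For general initial matrices, the limiting density at time $\tau$ is at most $1/\pi\tau$ \cite{BYZ}, and in the bulk a Wegner estimate holds up to small powers of $N$ \cite{EJ}. An exact comparison of whole configurations, valid for every $N$ and every initial matrix, is known for singular values and is due to \'Sniady \cite{SNIADY}.

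In this letter we prove such a comparison for the eigenvalues. At a fixed time, and in law, the initial condition and the eigenvectors can only delete points from one universal configuration (Theorem 1). The reason is an exclusion principle (Theorem 2), which extends the domination theorem of Lyons \cite{LYONS} and Goldman \cite{GOLDMAN} from Slater determinants to states of any symmetry that vanish at coinciding positions. We then count the deleted points and obtain a substitute for interlacing (Theorem 3). Lastly we treat multiplicative diffusion (Theorem 4).

Let $X_\tau=X_0+B_\tau$, where the elements of $B_\tau$ are independent complex Brownian motions with variance
\begin{equation}
\av{|(B_\tau)_{ab}|^2}=t,\qquad t=\tau/N .
\end{equation}
We write $\Lambda(X)$ for the spectrum of $X$. The infinite Ginibre process $\cG_t$ is the determinantal point process on $\bbC$ with kernel
\begin{equation}
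K_t(z,z')=\frac{1}{\pi t}\exp\frac{2z\bar z'-|z|^2-|z'|^2}{2t}.
\end{equation}
It has density $1/\pi t$, and it is the limit of $\Lambda(B_\tau)$ as $N\to\infty$ at fixed $t$ \cite{GIN,HKPV}.

For two point processes we write $\xi\preceq\eta$ if they can be realized on one probability space with $\xi\subset\eta$ almost surely. Locally finite configurations form a Polish space in the vague topology, and inclusion is a closed partial order on it. Hence $\xi\preceq\eta$ holds if and only if $\av{f(\xi)}\le\av{f(\eta)}$ for every bounded measurable $f$ that is increasing under inclusion, and the relation passes to limits in law \cite{STRASSEN}. By the first fact, it is also preserved when the law of $\xi$ is mixed over a parameter.

\head{Theorem 1.} \textit{Let $N\ge1$ and $t>0$. Let $X$ be a complex $N\times N$ random matrix with density
\begin{equation}
p(X)=|F(X)|^2\,e^{-\Tr XX^\dagger/t},\qquad F\ \text{entire},
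\label{class}
\end{equation}
or with a mixture of such densities. Then $\Lambda(X)\preceq\cG_t$. In particular, for every $X_0$ that is deterministic or independent of the noise, and every $\tau>0$,
\begin{equation}
\Lambda(X_\tau)\preceq\cG_{\tau/N}.
\label{main}
\end{equation}}

The Brownian case is $F\propto\exp(\Tr X_0^\dagger X/t)$. Further factors $\exp(c\,\Tr X^2)$, $(\det X)^m$ or $\prod_{ab}X_{ab}^m$, with $m$ a positive integer and subject to integrability, give deformed elliptic ensembles, deformed induced ensembles and non-Gaussian independent entries.

Let us spell out what the statement means. First, $\cG_t$ is the smallest envelope that works for all $N$, because it is itself a limit of spectra with $X_0=0$. Second, every increasing observable is compared at once. For instance, any bounded region is at least as likely to be free of eigenvalues as to be free of points of $\cG_t$. Containment is strictly stronger than an inequality between correlation functions. Indeed, all correlation functions of $\cG_t$ lie below those of the Poisson process of equal density, and yet neither process is contained in the other.

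Third, the one-point function alone measures how far the whole spectrum is from $\cG_t$. If $\rho_N$ is the mean spectral density of $X_\tau$, normalized to one, then for every bounded Borel set $W$
\begin{equation}
\min_{\rm couplings}\av{\#\big[(\Lambda(X_\tau)\,\triangle\,\cG_t)\cap W\big]}
=N\int_W\Big(\frac1{\pi\tau}-\rho_N(z,\tau)\Big)d^2z .
\label{distance}
\end{equation}
Here $\triangle$ is the symmetric difference. The difference of the mean counts is a lower bound for any coupling, and the coupling of (\ref{main}) attains it. In particular, (\ref{distance}) bounds the total variation distance between the two processes in $W$.

Fourth, for $t'<t$ a Ginibre matrix of variance $t$ is a Ginibre matrix of variance $t'$ plus an independent matrix. Applying Theorem 1 and letting $N\to\infty$ gives
\begin{equation}
\cG_t\preceq\cG_{t'}\qquad(t'<t).
\label{nested}
\end{equation}
So a dilation of the Ginibre process can be produced by deleting points, without moving any. The criterion of \cite{LYONS,GOLDMAN} does not apply here, since $K_t$ and $K_{t'}$ are projections whose ranges intersect only in zero.

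The mechanism behind Theorem 1 becomes visible in a many-body version of the hidden variable of \cite{BGNTW}. Let $\hat z=\mathrm{diag}(z_1,\dots,z_N)$ and $\Delta(z)=\prod_{i<j}(z_i-z_j)$. The Schur integration formula \cite{HKPV} reads
\begin{equation}
\int f(X)\,DX=c_N\int dU\int dT\int d^{2N}z\;|\Delta(z)|^2\,f\big(U(\hat z+T)U^\dagger\big),
\label{schur}
\end{equation}
where $dU$ is the Haar measure on the unitary group, $T$ is strictly upper triangular and the other measures are flat. We introduce a strictly \emph{lower} triangular matrix $w$ and, with $p_\tau$ the density of $X_\tau$, define
\begin{equation}
\Phi(z,w,\tau)=\int dU\int dT\;p_\tau\big(U(\hat z+w+T)U^\dagger\big)
=\int dU\,\frac{e^{-(|z-z_U|^2+|w-w_U|^2)/t}}{(\pi t)^{N(N+1)/2}} .
\end{equation}
Here $z_U$ and $w_U$ are the diagonal and strictly lower parts of $U^\dagger X_0U$. This function obeys the flat heat equation
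\begin{equation}
\partial_\tau\Phi=\frac1N\Big(\sum_i\partial_{z_i}\partial_{\bar z_i}+\sum_{i>j}\partial_{w_{ij}}\partial_{\bar w_{ij}}\Big)\Phi ,
\end{equation}
and the joint density of the eigenvalues is $c_N|\Delta(z)|^2\Phi(z,0,\tau)$. At $w=0$ each $U$ contributes a multiple of
\begin{equation}
\Big|\Delta(z)\prod_ie^{\bar z_{U,i}z_i/t}\Big|^2e^{-|z|^2/t}.
\end{equation}
The spectrum is thus a mixture of states in the lowest Landau level. In general these states are neither symmetric nor antisymmetric. All that survives of the fermionic structure is that they vanish when two particles meet, and we now show that this is enough.

Let $\Omega\subset\bbC$ be open, let $\mu$ have a positive continuous density on $\Omega$, and let $H$ be a closed subspace of $L^2(\mu)$ consisting of holomorphic functions. We denote by $\cD(H)$ the determinantal process of the projection onto $H$, that is, the filled state. If $H$ has a finite basis $h_1,\dots,h_M$, it consists of $M$ points with law proportional to
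\begin{equation}
|\det(h_j(x_i))|^2\,\mu(dx_1)\cdots\mu(dx_M).
\label{filled}
\end{equation}
In general it is the limit in law of $\cD(H')$ along finite-dimensional subspaces $H'\uparrow H$ \cite{LYONSICM}. For all entire functions in $L^2(e^{-|z|^2/t}d^2z)$ one obtains $\cG_t$.

A \emph{hard-core state} over $H$ is a finite sum $\Psi(x_1,\dots,x_N)$ of products $g_1(x_1)\cdots g_N(x_N)$, $g_i\in H$, that has norm one and vanishes whenever $x_i=x_j$ for some $i\ne j$. No permutation symmetry is assumed.

\head{Theorem 2.} \textit{Let $\Psi$ be a hard-core state over $H$, and let $\xi=\{x_1,\dots,x_N\}$ be sampled from $|\Psi|^2\mu^{\otimes N}$. Then $\xi\preceq\cD(H)$. The same holds when $\Omega$ is a finite set, $\mu$ is the counting measure and $H$ is any subspace of $\bbC^\Omega$.}

\pf{Proof.} We begin with a finite set $\Omega$, and write $\eta=\cD(H)$. The case $N=0$, with $\xi$ empty, is allowed.

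\emph{(i) One site.} For $e\in\Omega$ let $k_e$ be the projection of $\delta_e$ onto $H$, so that $p_e:=\Pr(e\in\eta)=\|k_e\|^2$. We claim that
\begin{equation}
\Pr(e\in\xi)\le p_e .
\label{pauli}
\end{equation}
If $p_e=0$, all functions in $H$ vanish at $e$ and the claim is clear. Otherwise let $\Pi_i$ be the orthogonal projection onto $\bbC k_e$ in the $i$-th variable. Evaluation at $e$ is the scalar product with $k_e$, so $\Pr(x_i=e)=p_e\|\Pi_i\Psi\|^2$. For the same reason, the hard-core condition gives $\Pi_i\Pi_j\Psi=0$ for $i\ne j$. The vectors $\Pi_1\Psi,\dots,\Pi_N\Psi$ and $\Psi-\sum_i\Pi_i\Psi$ are therefore mutually orthogonal. Hence $\sum_i\|\Pi_i\Psi\|^2\le1$, which proves (\ref{pauli}).

\emph{(ii) Conditioning.} Suppose $0<p_e<1$. On $\Omega'=\Omega\setminus\{e\}$ define
\begin{equation}
H^{\rm in}=\{h|_{\Omega'}:h\in H,\ h(e)=0\},\qquad H^{\rm out}=\{h|_{\Omega'}:h\in H\}.
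\end{equation}
Since $p_e>0$, we may choose the basis in (\ref{filled}) with $h_1(e)=1$ and $h_j(e)=0$ for $j>1$. This shows that, given $e\in\eta$, the remaining points form $\cD(H^{\rm in})$. Since $p_e<1$, we have $\delta_e\notin H$, so restriction to $\Omega'$ is injective on $H$. This shows that, given $e\notin\eta$, the process $\eta$ is $\cD(H^{\rm out})$.

The same two spaces describe the conditioned state. Given $x_i=e$, the other particles are sampled from the normalized function $\Psi|_{x_i=e}$. In each variable it belongs to $H$ and vanishes at $e$, so it is a hard-core state over $H^{\rm in}$. Given $e\notin\xi$, the particles are sampled from the normalized restriction of $\Psi$ to $\Omega'^N$, which is a hard-core state over $H^{\rm out}$.

\emph{(iii) Induction.} We prove $\av{f(\xi)}\le\av{f(\eta)}$ for increasing $f$ by induction on $\#\Omega$, simultaneously for all $N$, $H$, $\Psi$ and $f$. Suppose first that every $p_e$ is $0$ or $1$, which covers the empty set. Then $\eta$ is the fixed set $\{e:p_e=1\}$. By (\ref{pauli}) it contains $\xi$, and the inequality follows from the monotonicity of $f$.

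Otherwise we choose a site depending on $f$, by the averaging argument that Feder and Mihail \cite{FM} introduced for balanced matroids. For $0<p_e<1$ let $a_e$ and $b_e$ be the averages of $f(\eta)$ given $e\in\eta$ and given $e\notin\eta$. Since $\#\eta$ is constant,
\begin{equation}
\sum_{e:\,0<p_e<1}p_e(1-p_e)(a_e-b_e)=\mathrm{Cov}\big(f(\eta),\#\eta\big)=0 .
\end{equation}
So there is such a site with $a_e\ge b_e$. By (ii) and the induction hypothesis, the average of $f(\xi)$ is at most $a_e$ given $x_i=e$, for each $i$, and at most $b_e$ given $e\notin\xi$. Events of probability zero are omitted. With (\ref{pauli}) we obtain
\begin{equation}
\av{f(\xi)}\le b_e+\Pr(e\in\xi)\,(a_e-b_e)\le b_e+p_e(a_e-b_e)=\av{f(\eta)} .
\end{equation}

\emph{(iv) The continuum.} Let $H'\subset H$ be a finite-dimensional space that contains all factors occurring in $\Psi$, with orthonormal basis $h_1,\dots,h_M$. Put $\phi=(M^{-1}\sum_j|h_j|^2)^{1/2}$. The probability measure $\omega=\phi^2\mu$ lives on the open set $\{\phi>0\}$, where the functions $h/\phi$, $h\in H'$, are bounded and continuous. Take finitely supported probability measures $\omega_n$ on this set that converge weakly to $\omega$.

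On the support of $\omega_n$, multiply the functions of $H'$, and $\Psi$ in each of its variables, by $\omega_n(\{x\})^{1/2}/\phi(x)$. The Gram matrix of the $h_j$ tends to the identity and the norm of $\Psi$ tends to one. For large $n$ the finite case therefore applies, after normalization, to a space of dimension $M$. By boundedness and continuity, the two discrete laws converge to $|\Psi|^2\mu^{\otimes N}$ and to (\ref{filled}). Hence $\xi\preceq\cD(H')$, and it remains to let $H'\uparrow H$. \done

\pf{Proof of Theorem 1.} It suffices to treat one density (\ref{class}). By (\ref{schur}) we may realize $X$ as $U(\hat z+T)U^\dagger$, where $(U,T,z)$ has density $c_N|\Delta(z)|^2p(X)$. We have $\Tr XX^\dagger=|z|^2+\Tr TT^\dagger$. So, given $(U,T)$, the eigenvalues have density proportional to
\begin{equation}
|\Delta(z)F_{U,T}(z)|^2e^{-|z|^2/t},\qquad F_{U,T}(z)=F\big(U(\hat z+T)U^\dagger\big),
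\label{conditional}
\end{equation}
with $F_{U,T}$ entire. Replace $F_{U,T}$ by its Taylor polynomial of total degree $m$. For large $m$ this gives, after normalization, a hard-core state, to which Theorem 2 applies. The polynomial $\Delta$ is homogeneous, and homogeneous polynomials of different degrees are orthogonal for the Gaussian weight. The truncated states therefore converge in $L^2$, and their laws converge to (\ref{conditional}). Thus (\ref{conditional}) is dominated by $\cG_t$, and we average over $(U,T)$. \done

We turn to the number of deleted points. It determines how much of the initial condition is still visible at time $\tau$, and it is controlled by
\begin{equation}
\kappa=\min\Big(2\,\mathrm{rank}\,X_0,\ \frac1\tau\Tr X_0X_0^\dagger\Big).
\end{equation}

\head{Theorem 3.} \textit{Let $X_0$ be any deterministic complex $N\times N$ matrix and let $\tau>0$.}

\textit{(a) The vector of ordered eigenvalue moduli of $X_\tau$ stochastically dominates that of $B_\tau$.}

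\textit{(b) There is a pair of random sets $\Lambda$, $\Lambda^0$, distributed as $\Lambda(X_\tau)$ and $\Lambda(B_\tau)$, such that for all $0<\delta<1$
\begin{align}
\av{\#\{z\in\Lambda\,\triangle\,\Lambda^0:|z|^2\le(1-\delta)\tau\}}&\le\frac2\delta\big(\kappa+e^{-\delta^2N/8}\big),\label{bulk}\\
\av{\#(\Lambda\setminus\Lambda^0)}&\le(1+2\sqrt\kappa)\sqrt N.\label{total}
\end{align}}

The eigenvalues that are not counted here coincide exactly. For bounded rank the bound (\ref{bulk}) is independent of the norm of $X_0$ and stays bounded as $N\to\infty$, although the disc holds about $(1-\delta)N$ eigenvalues. For bounded norm and any rank, the fraction of differing bulk eigenvalues is $O(1/\tau)$, up to a term exponentially small in $N$. The two spectra are not obtained from the same realization of the noise.

\pf{Proof.} Dividing by $\sqrt t$, we work with $X=A+G$, where $A=X_0/\sqrt t$ and $G$ has independent standard complex Gaussian entries. We write $\gamma_j$ for a Gamma variable of shape $j$ and $\cP_s$ for a Poisson variable of mean $s$. Recall that $\Pr(\gamma_j\le s)=\Pr(\cP_s\ge j)$.

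For (a) we follow Kostlan's argument \cite{KOSTLAN}. Expand $\Delta F_{U,T}$ in monomials $z_1^{m_1}\cdots z_N^{m_N}$ and integrate (\ref{conditional}) over the phases. The $|z_i|^2$ are then distributed as independent variables $\gamma_{m_i+1}$, with a random multi-index $m$. Every monomial that occurs is divisible by a monomial of $\Delta$, so $m_i+1\ge\sigma(i)$ for all $i$ and some permutation $\sigma$. For $A=0$ equality holds. Since $\gamma_j$ increases stochastically with $j$, this proves (a).

For (b) we may assume $A\ne0$. Define the mean number of vacancies
\begin{equation}
V(s)=s-\av{\#\{z\in\Lambda(X):|z|^2\le s\}} .
\end{equation}
By Theorem 1 it is nonnegative and nondecreasing. For $A=0$ it equals $V_0(s)=\av{(\cP_s-N)_+}$. We claim that
\begin{equation}
V(s)\le\frac{\kappa N}{h}+V_0(s+h)\qquad(0<s\le N,\ h>0),
\label{vacancy}
\end{equation}
and we prove this for each of the two terms in the definition of $\kappa$.

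\emph{(i) The trace.} Given $U$, the entries of $T$ in the Schur form are independent Gaussians of variance one, centered at the entries of $U^\dagger AU$. So $\av{\Tr TT^\dagger}\ge N(N-1)/2$, and
\begin{equation}
\int_0^\infty(V-V_0)\,ds=\Big\langle\sum_i|z_i|^2\Big\rangle-\frac{N(N+1)}2
=N^2+\Tr AA^\dagger-\av{\Tr TT^\dagger}-\frac{N(N+1)}2\le\Tr AA^\dagger .
\end{equation}
The integrand is nonnegative by (a). On $[s,s+h]$ it is at least $V(s)-V_0(s+h)$. Since $\Tr AA^\dagger=N\,\Tr X_0X_0^\dagger/\tau$, this gives (\ref{vacancy}) for the trace.

\emph{(ii) The rank: reduction to a pencil.} Let $k\le2\,\mathrm{rank}\,A$ be the dimension of the sum of the ranges of $A$ and $A^\dagger$. We prove (\ref{vacancy}) with $k$ in place of $\kappa$. As $V(s)\le s$, this is trivial if $h\le k$ or $h>N$, so assume $k<h\le N$. After a unitary change of basis $A=A_1\oplus0_n$, where $n=N-k\ge1$. Put $P=0_k\oplus\mathbf 1_n$, and let $\nu(s)$ be the mean number of zeros of $\det(zP-G)$ in the disc $|z|^2\le s$. We show that
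\begin{equation}
s-V(s)\ge\nu(s).
\label{pencil}
\end{equation}

By the argument principle, $s-V(s)$ is the average of $z\sum_i\av{R_{ii}}$ over the circle $|z|^2=s$, where $R=(z-X)^{-1}$. Averages may be interchanged, because integration over $G_{ii}$ alone gives $\av{|R_{ii}|}\le\sqrt\pi$. The first $k$ diagonal entries of $R$ add up to $\Tr(z-A_1-M_z)^{-1}$, where, in terms of the blocks of $G$,
\begin{equation}
M_z=G^{(11)}+G^{(12)}(z-G^{(22)})^{-1}G^{(21)} .
\end{equation}
The law of $M_z$ depends only on $|z|$. These entries therefore contribute the mean number of eigenvalues of $A_1+M_{\sqrt s}$ in the disc, which is nonnegative.

For $i>k$ we have $R_{ii}=(z-G_{ii}-bY^{-1}c)^{-1}$. Here $Y$ is $z-X$ with row and column $i$ removed, and the row $b$ and the column $c$ are independent standard Gaussian vectors. Given $Y$ and $c$, the variable $G_{ii}+bY^{-1}c$ is a centered complex Gaussian of variance $v=1+\|Y^{-1}c\|^2$. Averaging first over its phase and then over its modulus gives
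\begin{equation}
z\av{R_{ii}}=\av{1-e^{-s/v}} .
\label{diag}
\end{equation}
The same calculation applies to the pencil, whose logarithmic derivative is $\Tr P(zP-G)^{-1}$. It shows that $\nu(s)$ is $n$ times the right-hand side of (\ref{diag}), with the mean $(z-A_1)\oplus z\mathbf 1_{n-1}$ of $Y$ replaced by $0_k\oplus z\mathbf 1_{n-1}$.

We now use \'Sniady's theorem \cite{SNIADY,BKMS}: if each ordered singular value of $C$ is at most the corresponding one of $C'$, then $C+G$ and $C'+G'$, with $G,G'$ Ginibre matrices, can be coupled so that the same inequalities hold. (Non-generic singular values are covered by approximation.) The replacement above does not increase any ordered singular value of the mean. In law $v=1+\sum_j|c_j|^2/\sigma_j(Y)^2$, where $\sigma_j(Y)$ are the singular values. The replacement therefore makes $v$ stochastically larger and (\ref{diag}) smaller. This proves (\ref{pencil}).

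\emph{(iii) The rank: solution of the pencil.} Almost surely the zeros are simple, so they correspond to the solutions of $(zP-G)u=0$ in $\bbC\times\bbC\mathrm P^{N-1}$. We count these by the Kac--Rice formula \cite{AW}. For a unit vector $u$ put $q=\|Pu\|^2$. The density of $(zP-G)u$ at zero is $\pi^{-N}e^{-sq}$, with $s=|z|^2$. The real Jacobian is $q\,|\det(zP'-G')|^2$, where $P'$ and $G'$ are the compressions of $P$ and $G$ to maps from $u^\perp$ to $(Pu)^\perp$. The matrix $G'$ is a Ginibre matrix independent of $Gu$. The matrix $P'$ has $n-1$ singular values equal to one, and the others vanish.

Expand the determinant in minors, which are uncorrelated. The volume of $\bbC\mathrm P^{N-1}$ is $\pi^{N-1}/(N-1)!$, and $q$ has the law $\mathrm{Beta}(n,k)$ for uniform $u$. We obtain
\begin{equation}
\nu'(s)=\av{qe^{-sq}}\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{(N-1-j)!}{(N-1)!}\,s^j
=\sum_{j=0}^{n-1}\frac{s^j}{j!}\av{q_j^{\,j+1}e^{-sq_j}},
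\end{equation}
where $q_j$ has the law $\mathrm{Beta}(n-j,k)$. Consequently, with $\gamma_{j+1}$ independent of $q_j$,
\begin{equation}
\nu(s)=\sum_{j=0}^{n-1}\Pr(\gamma_{j+1}\le sq_j).
\label{nu}
\end{equation}

Take $m=\lfloor N-h\rfloor$, so that $0\le m\le n-1$. The $q_j$ decrease stochastically with $j$, and $\av{q_m}=1-k/(N-m)\ge1-k/h$. Keeping the terms $j\le m$ in (\ref{nu}), we find
\begin{equation}
\nu(s)\ge\av{\min(\cP_{sq_m},m+1)}\ge s\av{q_m}-\av{(\cP_s-m-1)_+}\ge s-\frac{kN}{h}-\av{(\cP_s+h-N)_+}.
\end{equation}
The last average is at most $V_0(s+h)$ by Jensen's inequality, because $\cP_{s+h}$ is the sum of $\cP_s$ and an independent variable of mean $h$. Together with (\ref{pencil}), this completes the proof of (\ref{vacancy}).

\emph{(iv) The coupling.} By Theorem 1 we can draw $\Lambda$ and $\Lambda^0$ as conditionally independent subsets of one sample of $\cG_1$. A point of $\Lambda\,\triangle\,\Lambda^0$ is a vacancy of one of the two sets. The left-hand side of (\ref{bulk}) is thus at most $V(s)+V_0(s)$ with $s=(1-\delta)N$. By (\ref{vacancy}) with $h=\delta N/2$, this is at most $2\kappa/\delta+2V_0(s+h)$. The inequality $x_+\le e^{\theta x-1}/\theta$, with $\theta=-\ln(1-\delta/2)$, gives $V_0(s+h)\le\delta^{-1}e^{-\delta^2N/8}$. This proves (\ref{bulk}).

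A point of $\Lambda\setminus\Lambda^0$ either lies outside the disc $|z|^2\le N$ or is a vacancy of $\Lambda^0$ inside it. The mean number of such points is at most $V(N)+V_0(N)$. We apply (\ref{vacancy}) with $s=N$ and $h=\sqrt{\kappa N}$, and use $V_0(N+h)\le h+V_0(N)$ and $V_0(N)=\frac12\av{|\cP_N-N|}\le\frac12\sqrt N$. This proves (\ref{total}). \done

The linear dependence on the rank in (\ref{bulk}) cannot be improved. Take $A=L\sum_{i\le r}e_ie_{r+i}^\dagger$ with $2r<N$, and let $L\to\infty$. Then $L^{-r}\det(z-X)$ tends to a minor, which is distributed as the pencil above with $(N,k)$ replaced by $(N-r,r)$. By (\ref{nu}) the limiting mean count is at most $s\av{q_0}\le s(1-r/N)$. In this limit every coupling has on average at least $(1-\delta)r$ discrepancies in the bulk, up to an exponentially small term. The order $\sqrt{\kappa N}$ in (\ref{total}) is attained as $N\to\infty$ by $X_0=a\mathbf 1_N$ with fixed $0<|a|\le\sqrt\tau$, which shifts the disc.

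The exclusion principle is not tied to additive noise. Consider the multiplicative diffusion \cite{GJJN,BCKP}
\begin{equation}
dZ_\tau=dB_\tau\,Z_\tau .
\label{mult}
\end{equation}
Let $H_S$ be the space of holomorphic functions on the strip $S=\{|\mathrm{Im}\,u|<\pi\}$ that are square integrable against $e^{-|u|^2/t}d^2u$. The process $\cD(H_S)$ is the Ginibre process between two hard walls. Its density at $u_0$ is $\sup_h|h(u_0)|^2e^{-|u_0|^2/t}/\|h\|^2$. At distance $\ell$ from the walls this lies between $1/\pi t$ and $1/[\pi t(1-e^{-\ell^2/t})]$, by the choice $h=e^{u\bar u_0/t}$ and by the mean value inequality on a disc of radius $\ell$. At fixed $\tau$ and $\ell$, the walls thus change the density only by an amount exponentially small in $N$.

\head{Theorem 4.} \textit{For every deterministic invertible $Z_0$, every $N$ and every $\tau>0$, the principal logarithms of the eigenvalues satisfy $\ln\Lambda(Z_\tau)\preceq\cD(H_S)$, with $t=\tau/N$.}

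\pf{Proof.} We use $t$ as the time. Since the matrix product $dB\,dB$ vanishes, the generator of (\ref{mult}) is an elliptic sum of squares of invariant vector fields. Its heat kernel at a fixed time is smooth and bounded by $Ce^{-cd^2}$, where $d$ is the invariant Riemannian distance \cite{VSC}. The Lebesgue density of $Z$ is therefore continuous on $GL(N,\bbC)$ and decays faster than any power of $\|Z\|+\|Z^{-1}\|$.

Let $p_U$ be the density of $U^\dagger ZU$, which is the same diffusion started from $U^\dagger Z_0U$. By (\ref{schur}) the law of the eigenvalues is a mixture over $U$ of the normalized measures
\begin{equation}
|\Delta(z)|^2f_U(z)\,d^{2N}z,\qquad f_U(z)=\int p_U(\hat z+T)\,dT .
\label{fU}
\end{equation}
We may thus fix $U$.

We first construct the diffusion in triangular coordinates. Let $W$ be a standard complex matrix Brownian motion with strictly lower part $W^-$, and put $K=W^--(W^-)^\dagger$. Starting from a factorization $U^\dagger Z_0U=Q_0R_0$ into a unitary and an upper triangular matrix, solve the It\^o equations
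\begin{equation}
dQ=Q\Big(dK-\frac{N-1}2dt\Big),\qquad dR=(dW-dK+D\,dt)R,\qquad D=\mathrm{diag}\Big(\frac{N+1}2-j\Big)_{j=1}^N .
\end{equation}
The matrix $Q$ stays unitary, because $dK\,dK^\dagger=(N-1)\mathbf 1_N\,dt$, and $R$ stays upper triangular. From $dK(dW-dK)=\mathrm{diag}(j-1)\,dt$ we get $d(QR)=(Q\,dW\,Q^\dagger)QR$. Hence $QR$ has density $p_U$. Moreover $R_{jj}=\exp(m_j+W_{jj})$ with deterministic $m_j$. Since $Q$ depends only on $W^-$, it is independent of the diagonal of $R$.

Next let $y\mapsto\sigma(y)$ be a smooth local section of $U(N)\to U(N)/U(1)^N$ with $\sigma(y_0)=\mathbf 1_N$. In the coordinates $\sigma(y)(\hat z+T)$ the flat measure has the Jacobian $J(y)\prod_j|z_j|^{2(N-j)}$ of the QR decomposition, with $J$ smooth and positive. So the coordinates $(y,z)$ of $QR$ have density
\begin{equation}
J(y)\prod_j|z_j|^{2(N-j)}\int p_U\big(\sigma(y)(\hat z+T)\big)\,dT ,
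\label{yz}
\end{equation}
which is continuous by the decay of $p_U$.

On the other hand, writing $Q=\sigma(y)\,\mathrm{diag}(e^{i\theta_j})$ gives $z_j=\exp(m_j+i\theta_j+W_{jj})$, with $(y,\theta)$ independent of the $W_{jj}$. Let $g_\theta(z)$ be the density of this vector at fixed $\theta$. It is positive and jointly continuous for $z_j\neq0$. For almost every $y$, the function (\ref{yz}) equals $\int g_\theta(z)\,\omega_y(d\theta)$ for a finite positive measure $\omega_y$ on the torus. Let $y\to y_0$ through such values. Evaluating at a single $z$ shows that the masses of $\omega_y$ stay bounded, so a subsequence converges weakly. Therefore
\begin{equation}
f_U(z)=\prod_j|z_j|^{-2(N-j)}\int g_\theta(z)\,\omega(d\theta)
\end{equation}
for some finite positive measure $\omega$.

Finally put $z_j=e^{u_j}$ with $u_j\in S$. The measure $g_\theta(z)\,d^{2N}z$ becomes a sum, over winding numbers, of shifted Gaussians of variance $t$ in $u$. Thus (\ref{fU}) is a mixture of laws $|\Psi|^2e^{-|u|^2/t}d^{2N}u$ on $S^N$, with
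\begin{equation}
\Psi(u)\propto\prod_{i<j}(e^{u_i}-e^{u_j})\prod_je^{b_ju_j},\qquad b\in\bbC^N .
\end{equation}
Exponentials belong to $H_S$, so these are hard-core states, and Theorem 2 applies. \done

Several remarks close this letter. The first concerns quantum Hall droplets. The truncation used for Theorem 1 shows that every normalizable state $\Delta(z)F(z)e^{-|z|^2/2t}$ with $F$ entire is a random subset of $\cG_t$. This covers all fermionic states of the lowest Landau level and the Laughlin states with arbitrary quasi-holes, so these share one envelope with the diffusing non-normal matrices. For Laughlin states, the incompressibility estimates of Lieb, Rougerie and Yngvason \cite{LRY} give a smaller bound on the coarse-grained density, and Thoma \cite{THOMA} has proved overcrowding estimates for Coulomb gases at all temperatures. Our comparison complements these results, as it is exact and covers every increasing event.

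Next, the holomorphic structure in (\ref{class}) cannot be relaxed to a curvature condition. For $N=2$ and $0<\alpha<1$, the weight $|\Tr X|^{2\alpha}e^{-\Tr XX^\dagger}$ differs from the Gaussian by a factor with plurisubharmonic logarithm. Integration in the variables $z_1\pm z_2$ gives the one-point function $(1+\alpha)2^{-\alpha}/\pi$ at the origin. This exceeds $1/\pi$, so containment in $\cG_1$ fails.

We end with the limits of these results. They concern complex noise and a single time, and the couplings are not explicit. Where the mean density is well below $1/\pi\tau$, Theorem 1 still holds but does not identify the local statistics. It would be interesting to find a rule that selects the surviving points of $\cG_t$ from $X_0$. Such a rule would express the whole influence of the eigenvectors on the spectrum at a given time through the positions of vacancies in a filled Landau level.

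\begin{thebibliography}{99}
\bibitem{GIN} J. Ginibre, {\it J. Math. Phys.} {\bf 6}, 440 (1965).
\bibitem{NEURAL} H.-J. Sommers, A. Crisanti, H. Sompolinsky, Y. Stein, {\it Phys. Rev. Lett.} {\bf 60}, 1895 (1988).
\bibitem{LASER} K. Frahm, H. Schomerus, M. Patra, C. W. J. Beenakker, {\it Europhys. Lett.} {\bf 49}, 48 (2000).
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, {\it Comm. Pure Appl. Math.} {\bf 74}, 2114 (2021), arXiv:1906.11819.
\bibitem{CM} J. T. Chalker, B. Mehlig, {\it Phys. Rev. Lett.} {\bf 81}, 3367 (1998).
\bibitem{DYSON} F. J. Dyson, {\it J. Math. Phys.} {\bf 3}, 1191 (1962).
\bibitem{GW} J. Grela, P. Warcho\l{}, {\it J. Phys. A} {\bf 51}, 425203 (2018).
\bibitem{BD} P. Bourgade, G. Dubach, {\it Probab. Theory Relat. Fields} {\bf 177}, 397 (2020).
\bibitem{BGNTW} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, P. Warcho\l{}, {\it Phys. Rev. Lett.} {\bf 113}, 104102 (2014), arXiv:1403.7738.
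\bibitem{LZ} D.-Z. Liu, L. Zhang, {\it Phase transition of eigenvalues in deformed Ginibre ensembles}, arXiv:2204.13171; L. Zhang, {\it Bulk universality for deformed complex Ginibre ensembles}, arXiv:2403.16120.
\bibitem{MO} A. Maltsev, M. Osman, {\it Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries}, arXiv:2310.11429. This work and \cite{LZ} also apply the Schur decomposition to Gaussian matrices with nonzero mean.
\bibitem{BCH} P. Bourgade, G. Cipolloni, J. Huang, {\it Fluctuations for non-Hermitian dynamics}, arXiv:2409.02902.
\bibitem{FL} Y. V. Fyodorov, B. Lacroix-A-Chez-Toine, {\it Parametric correlations in non-Hermitian quantum chaos: random matrix approach}, arXiv:2606.20824.
\bibitem{BYZ} S. Belinschi, Z. Yin, P. Zhong, {\it Adv. Math.} {\bf 441}, 109562 (2024).
\bibitem{EJ} L. Erd\H{o}s, H. C. Ji, {\it Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices}, arXiv:2301.04981.
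\bibitem{SNIADY} P. \'Sniady, {\it J. Funct. Anal.} {\bf 193}, 291 (2002).
\bibitem{LYONS} R. Lyons, {\it Publ. Math. IH\'ES} {\bf 98}, 167 (2003).
\bibitem{GOLDMAN} A. Goldman, {\it Ann. Appl. Probab.} {\bf 20}, 90 (2010).
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, {\it Zeros of Gaussian Analytic Functions and Determinantal Point Processes} (AMS, Providence, 2009), Chaps. 4 and 6.
\bibitem{STRASSEN} V. Strassen, {\it Ann. Math. Statist.} {\bf 36}, 423 (1965); T. Kamae, U. Krengel, G. L. O'Brien, {\it Ann. Probab.} {\bf 5}, 899 (1977).
\bibitem{LYONSICM} R. Lyons, {\it Determinantal probability: basic properties and conjectures}, arXiv:1406.2707, Sec. 3.3.
\bibitem{FM} T. Feder, M. Mihail, in {\it Proceedings of the 24th ACM Symposium on Theory of Computing} (1992), p. 26.
\bibitem{KOSTLAN} E. Kostlan, {\it Linear Algebra Appl.} {\bf 162--164}, 385 (1992).
\bibitem{AW} J.-M. Aza\"is, M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields} (Wiley, Hoboken, 2009), Chap. 6.
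\bibitem{GJJN} E. Gudowska-Nowak, R. A. Janik, J. Jurkiewicz, M. A. Nowak, {\it Nucl. Phys. B} {\bf 670}, 479 (2003).
\bibitem{BCKP} T. Brailovskaya, N. A. Cook, T. Kemp, F. Parraud, {\it Eigenvalues of Brownian motions on $GL(N,\bbC)$}, arXiv:2511.10535.
\bibitem{VSC} N. Th. Varopoulos, L. Saloff-Coste, T. Coulhon, {\it Analysis and Geometry on Groups} (Cambridge University Press, 1992).
\bibitem{LRY} E. H. Lieb, N. Rougerie, J. Yngvason, {\it Rigidity of the Laughlin liquid}, arXiv:1609.03818.
\bibitem{THOMA} E. Thoma, {\it Overcrowding and separation estimates for the Coulomb gas}, arXiv:2210.05902.
\end{thebibliography}

\end{document}
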